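\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\Q{\mathcal{Q}}
\def\C{\mathcal{C}}
\def\bS{\mathbf{\Sigma}}
\def\bT{\mathbf{\Theta}}
\def\bs{\bm\beta^*}
\def\hb{\widehat{\bm\beta}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}
\title{\bf A sharp threshold for efficient simultaneous inference in ultra-high-dimensional regression with unknown heavy-tailed errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank-based methods provide simultaneous confidence intervals for sparse linear models with heavy-tailed errors. We determine how short such intervals can be, and when the shortest length can be reached without knowing the error density. The predictors are Gaussian, with a well-conditioned covariance matrix whose inverse is approximately sparse and is known or accurately estimable. The sample size $n$, dimension $p$ and sparsity $s$ satisfy $s\to\infty$, $\log n=o(\log p)$ and $s\log p=O(n)$. The error density $f$ has bounded Fisher information and a bounded absolute moment of some order $a>0$. Let $t_f$ be the variance of the Gaussian kernel whose convolution with $f$ raises the entropy by $s\log p/n$, and let $I_f^*$ be the Fisher information of the convoluted density. When $f$ is known, we show that, in probability and to first order, the minimax squared prediction error is $t_f$ and the minimax standardized length of simultaneous intervals is $\{2\log p/(nI_f^*)\}^{1/2}$. Our main result is that these bounds can be attained without knowing $f$, uniformly over the class, if and only if $s\log p/n^{(a+2)/(3a+2)}\to\infty$. Thus high dimension removes the classical non-uniformity of adaptive estimation, at a threshold set by the tails of the errors. The procedures attaining the bounds use exhaustive search.
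\end{abstract}

\noindent{\it Keywords:} Adaptive estimation, convoluted smoothing, Fisher information, heavy-tailed errors, simultaneous inference.

\section{Introduction}

Heavy-tailed errors are common in high-dimensional data, and least squares can be very inefficient in their presence. Rank regression is an attractive alternative. \citet{wang2020} developed its penalized version, and \citet{zhou2024} smoothed the rank loss by convolution with a kernel. Building on the debiasing method \citep{zhang2014,vdg2014,zc2017}, \citet{cai2024} constructed simultaneous confidence intervals for convoluted rank regression. Their theory imposes no moment condition on the errors and allows the dimension to grow exponentially. They also compared their method with least squares, Huber and quantile regression in terms of asymptotic relative efficiency. The outcome depends on the error distribution.

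These comparisons raise two questions. What is the shortest possible length of simultaneous intervals for a given error density $f$? Can a single procedure attain this length for all $f$? In fixed dimension the answers are classical. The benchmark is set by the Fisher information $I(f)$, and adaptive procedures attain it at every fixed $f$ \citep{stein1956,stone1975,bickel1982}. However, the convergence of adaptive estimators is not uniform in $f$ \citep{klaassen1979}. There is no sample size at which efficiency is guaranteed for all the densities under consideration.

In this paper we show that both answers change in high dimension. We work with Gaussian predictors in the regime $s\to\infty$, $\log n=o(\log p)$, $s\log p=O(n)$. The error density has bounded Fisher information and a bounded absolute moment of order $a>0$, so Cauchy errors are included. In this regime the coefficients that are too small to be detected act as additional Gaussian noise. The benchmark is therefore set by the Fisher information of a \emph{convoluted} error density, with a bandwidth determined by the problem. The same convolution hides the fine features of $f$ that are hard to learn. Uniform adaptation then turns out to be possible exactly when
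\begin{equation}\label{threshold}
s\log p\gg n^{\gamma},\qquad \gamma=\frac{a+2}{3a+2}.
\end{equation}
The exponent tends to $1/3$ as $a\to\infty$, equals $1/2$ under a variance bound, and tends to $1$ as $a\to0$. Under a variance bound, uniform adaptation thus begins where the familiar condition $s\log p=O(\sqrt n)$ ends.

Several lines of work are related. For Gaussian errors, \citet{caiguo2017} found the minimax rate of the length of a confidence interval, and \citet{verzelen2012} showed that minimax risks grow exponentially in $s\log(p/s)/n$. \citet{su2016} and \citet{guo2024} obtained the exact minimax estimation error $2\sigma^2s\log(p/s)/n$ for Gaussian errors and isotropic predictors when this quantity tends to zero. They allow $p$ to be polynomial in $n$, which we do not. For unknown errors, \citet{feng2024} learn the best convex loss, \citet{tu2026} study rank regression with general scores, and \citet{compton2026} study algorithms for adaptive regression. Closest in spirit are \citet{gupta2022,gupta2023}, who developed a finite-sample theory of location estimation based on the Fisher information of a Gaussian-smoothed density. For an unknown symmetric density with finite variance, their guarantee holds for bandwidths of order at least $n^{-1/13}$. To our knowledge, neither the exact minimax length of simultaneous intervals nor a threshold such as (\ref{threshold}) has been obtained before.

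Our proofs borrow a number of ideas. The lower bounds use soft covering \citep{wyner1975,han1993}, applied layer by layer with unequal amplitudes as in sparse superposition codes \citep{joseph2014}. That a weak sparse signal can look like Gaussian noise is also central to \citet{reeves2021}, and information densities were used for support recovery by \citet{scarlett2017}. Our estimator is a minimum complexity estimator in the sense of \citet{barron1991}. The necessity of (\ref{threshold}) comes from an incidental parameter effect \citep{neyman1948}.

In the setting above, our contributions are as follows.
\begin{itemize}
\item Firstly, we find the exact minimax prediction error, in probability, for every error density in the class.
\item Secondly, we find the exact minimax length of simultaneous intervals when the precision matrix is approximately sparse and is known or accurately estimable.
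\item Thirdly, we prove that (\ref{threshold}) is necessary and sufficient for attaining these bounds uniformly over the class when the density is unknown. There is no logarithmic gap.
\end{itemize}

Section \ref{sec2} introduces the benchmark and a penalized minimum entropy estimator. Section \ref{sec3} treats simultaneous inference and states the main result, Theorem \ref{thm:main}. Section \ref{sec4} concludes. The proofs are in the Appendix.

\textbf{Notations:} We write $\|\bm b\|_{\Sigma}^2=\bm b^\top\bS\bm b$, and $\|\bm b\|_0$ is the number of nonzero entries of $\bm b$. For functions, $\|\cdot\|$ is the $L^2$ norm. The $N(0,t)$ density is $\phi_t$, and $Z$ is a standard normal variable. For a density $f$ on the line or on a circle, $f_t=f*\phi_t$ and $f_0=f$. Its score is $-f'/f$ and its Fisher information is $I(f)=\int f'^2/f=4\|(\sqrt f)'\|^2$, taken to be infinite unless $f$ is absolutely continuous. $\KL$ denotes Kullback--Leibler divergence, and $[x]_\nu=\max\{-\nu,\min(x,\nu)\}$. We write $x_n\gg y_n$ if $x_n/y_n\to\infty$. Throughout,
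\[
\ell=\log p,\qquad d=s\log p,\qquad \tau=d/n .
\]

\section{Penalized minimum entropy estimator}\label{sec2}

We observe independent copies $(\bm X_i,Y_i)$, $i=1,\dots,n$, from the model
\[
Y_i=\bm X_i^\top\bs+\epsilon_i,
\]
where $\epsilon_i$ has density $f$ and is independent of $\bm X_i\in\R^p$. The following assumptions are used throughout.
\begin{itemize}
\item[(A1)] $\bm X_i\sim N(\bm 0,\bS)$, where $\bS$ has unit diagonal and eigenvalues in $[C_\Sigma^{-1},C_\Sigma]$.
\item[(A2)] $f\in\F=\{f: I(f)\le B,\ \int|x|^af(x)\,dx\le B\}$ for constants $a>0$ and $B>\max(1,\E|Z|^a)$.
\item[(A3)] $\bs\in\mathcal B_s=\{\bm b:\|\bm b\|_0\le s,\ \|\bm b\|_\infty\le n\}$, where $s\to\infty$, $\log n=o(\log p)$ and $s\log p\le C_0n$.
\end{itemize}
Assumption (A2) requires neither symmetry nor a shape constraint. The restriction on $B$ only says that the standard normal density satisfies both constraints strictly. The numbers $s$, $a$ and $B$ are treated as known, and procedures may be randomized. Constants $c$ and $C$ depend only on the constants in the assumptions unless stated otherwise.

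Define
\begin{equation}\label{bench}
\Psi_f(t)=\frac12\int_0^tI(f_u)\,du,\qquad t_f=\Psi_f^{-1}\Big(\frac{s\log p}{n}\Big),\qquad w_f=\Big\{\frac{2\log p}{n\,I(f_{t_f})}\Big\}^{1/2}.
\end{equation}
By de Bruijn's identity \citep{stam1959}, $\Psi_f(t)$ is the entropy of $f_t$ minus that of $f$. Lemma \ref{lem:class} shows that $t_f$ is well defined and that $t_f\asymp\tau$ and $I(f_{t_f})\asymp1$ uniformly over $\F$.

Our estimator chooses the coefficients whose residuals have the shortest description. To control the tails, we reduce the residuals modulo a large number $R$. Let $\Q$ be a finite family of positive densities on the circle $\R/R\mathbb Z$, viewed as periodic functions on $\R$. Let $\mathcal G$ be the set of vectors in $\mathcal B_s$ with entries in $n^{-1}\mathbb Z$. For $\eta\in(0,1/2)$, define
\begin{equation}\label{est}
(\hb,\widehat g)=\mathop{\arg\min}_{\bm b\in\mathcal G,\ g\in\Q}\Big\{-\sum_{i}\log g(Y_i-\bm X_i^\top\bm b)+(1+\eta)\|\bm b\|_0\log p\Big\}.
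\end{equation}
Ties are always broken by a fixed ordering. The estimator does not use $\bS$. Write $f^\circ$ for the density of $\epsilon_i$ modulo $R$. We need the following condition on $(R,\Q)$, uniformly over $f\in\F$.
\begin{itemize}
\item[(Q)] $R^{-a}=o(\tau)$ and $\log|\Q|=o(d)$. For some constant $A$, every $g\in\Q$ has $I(g)\le 28B$ and $\log g$ is $n^A$-Lipschitz. Moreover, $\sup_{0\le v\le n}\min_{g\in\Q}\KL(f_v^\circ\|g)=o(\tau)$.
\end{itemize}

\begin{proposition}\label{prop:sieve}
Under (A2) and (A3), Condition (Q) can be met by a family $\Q$ that depends on $f$. If $s\log p\gg n^\gamma$, it can be met by a pair $(R,\Q)$ that depends only on $(n,a,B)$.
\end{proposition}

In the second case $\Q$ is an explicit family of squared piecewise linear functions. The next theorem identifies $t_f$ as the minimax squared prediction error.

\begin{theorem}\label{thm:est}
Suppose that (A1)--(A3) hold, and fix $\eta\in(0,1/2)$.
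\begin{itemize}
\item[(i)] With the supremum taken over all estimators $\bar{\bm\beta}$, which may depend on $f$ and $\bS$,
\[
\sup_{f\in\F}\ \sup_{\bar{\bm\beta}}\ \inf_{\bs\in\mathcal B_s}\P\big\{\|\bar{\bm\beta}-\bs\|_\Sigma^2\le(1-\eta)t_f\big\}\to0 .
\]
\item[(ii)] Under (Q), the estimator (\ref{est}) satisfies
\[
\inf_{f\in\F}\ \inf_{\bs\in\mathcal B_s}\P\big\{\|\hb-\bs\|_\Sigma^2\le(1+C\eta)t_f\big\}\to1 .
\]
\end{itemize}
\end{theorem}

For $N(0,\sigma^2)$ errors, $t_f=\sigma^2(e^{2\tau}-1)$. When $\tau\to0$ this agrees with the constant of \citet{su2016}.

\section{Simultaneous inference}\label{sec3}

Let $\bT=\bS^{-1}$, with columns $\bT_j$. For a product of intervals $\C=\C_1\times\dots\times\C_p$, define the standardized length
\[
|\C|=\max_{1\le j\le p}\ \Theta_{jj}^{-1/2}\,\mathrm{length}(\C_j).
\]
This is the scaling of the varying-width intervals of \citet{cai2024}. We use one further assumption for the lower bounds and one for the upper bounds.
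\begin{itemize}
\item[(B1)] $\max_j\sum_k|\Theta_{jk}|^q\le C_\Theta$ for some constants $q\in(0,2)$ and $C_\Theta$.
\item[(B2)] From any fixed fraction of the sample one can compute an estimator $\widehat\bT$ such that $\max_j\|\widehat\bT_j-\bT_j\|_2=o_p(s^{-1/2})$, using the predictors only.
\end{itemize}
Assumption (B1) is the row sparsity condition of \citet{cai2024}, with a wider range of $q$. Assumption (B2) is trivial when $\bS$ is known. If (B1) holds with $q<1$, the estimator of \citet{cai2011} has entrywise error $O_p\{(\ell/n)^{1/2}\}$ and columnwise $\ell_1$ error $O_p\{(\ell/n)^{(1-q)/2}\}$. It therefore satisfies (B2) when $s=o\{(n/\ell)^{1-q/2}\}$. Some information on $\bS$ is needed, since otherwise even a single interval must have length of order at least $s\log p/n$ \citep{caiguo2017}.

\subsection{A lower bound on the length}

\begin{theorem}\label{thm:low}
Under (A1)--(A3) and (B1), for every $\eta\in(0,1)$,
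\[
\sup_{f\in\F}\ \sup_{\C}\ \inf_{\bs\in\mathcal B_s}\P\big\{\bs\in\C,\ |\C|\le(1-\eta)w_f\big\}\to0,
\]
where the intervals $\C$ may depend on $f$ and $\bS$ as well as on the data.
\end{theorem}

Since the limit is zero, the same bound applies at every fixed confidence level.

\subsection{A procedure attaining the bound}

Let $K=\lceil1/\eta\rceil$, $u=\eta\tau$, $\nu=1/(\eta\sqrt u)$ and $\omega=(8B)^{-1/a}/2$. Take disjoint folds $\mathcal I_1,\dots,\mathcal I_{K+3}$ of size $n_0=\lfloor n/(K+3)\rfloor$, and compute $\widehat\bT$ from $\mathcal I_{K+3}$. Let $\zeta_i$ be independent $N(0,1)$ variables generated by the statistician.

\medskip\noindent{\bf Algorithm 1.}
\begin{enumerate}
\item For $k\le K$, compute $\hb_k$ by (\ref{est}) from the folds $\mathcal I_l$ with $l\le K$, $l\ne k$. Let $\widehat{\mathcal S}$ be the union of the supports of $\hb_1,\dots,\hb_K$.
\item Let $\widehat g_k$ maximize $\sum_{i\in\mathcal I_{K+1}}\log g(Y_i-\bm X_i^\top\hb_k)$ over $\Q$. Let $\psi_k$ be the score of $\widehat g_k*\phi_u$, clipped to $[-\nu,\nu]$.
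\item For $i\in\mathcal I_k$ and $k\le K$, put $r_i=Y_i-\bm X_i^\top\hb_k+\sqrt u\,\zeta_i$. Compute
\[
V=\sum_{k\le K}\sum_{i\in\mathcal I_k}\psi_k(r_i)^2,\qquad
\widetilde\beta_j=\frac1V\sum_{k\le K}\sum_{i\in\mathcal I_k}\psi_k(r_i)\bm X_i^\top\widehat\bT_j,\qquad
\widehat w=\Big(\frac{2\log p}{V}\Big)^{1/2}.
\]
\item Let $\widehat{\mathcal A}=\widehat{\mathcal S}\cup\{j:|\widetilde\beta_j|>(1+\eta)|\widehat\Theta_{jj}|^{1/2}\widehat w\}$. For $j\notin\widehat{\mathcal A}$, set
\[
\C_j=\big[\min(0,\widetilde\beta_j)-\sqrt\eta\,\widehat w,\ \max(0,\widetilde\beta_j)+\sqrt\eta\,\widehat w\big].
\]
\item For $i\in\mathcal I_{K+2}$, put $r_i=Y_i-\bm X_i^\top\hb_1$. For $j\in\widehat{\mathcal A}$, let $\C_j$ have half-length $\sqrt\eta\,\widehat w$ and center
\[
\check\beta_j=\widehat\beta_{1j}+\frac{\sum_{i\in\mathcal I_{K+2}}\sin(\omega r_i)\bm X_i^\top\widehat\bT_j}{\omega\sum_{i\in\mathcal I_{K+2}}\cos(\omega r_i)}.
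\]
\end{enumerate}
If a denominator vanishes, set $\C=\R^p$. The use of a clipped score with added Gaussian noise follows \citet{gupta2023}. Intervals anchored at zero, as in Step 4, go back to \citet{pratt1961}.

\begin{theorem}\label{thm:up}
Under (A1)--(A3), (B2) and (Q), for every sufficiently small fixed $\eta>0$, Algorithm 1 satisfies
\[
\inf_{f\in\F}\ \inf_{\bs\in\mathcal B_s}\P\big\{\bs\in\C,\ |\C|\le(1+C\eta^{1/4})w_f\big\}\to1 .
\]
\end{theorem}

Together with Proposition \ref{prop:sieve} and Theorem \ref{thm:low}, this shows that $w_f$ is the exact minimax length when $f$ is known. For $N(0,\sigma^2)$ errors, $w_f=\sigma e^{\tau}(2\log p/n)^{1/2}$.

We can now measure convoluted rank regression against the optimum. With $L_h$ denoting the convoluted rank loss, the debiased estimator of \citet{cai2024} has asymptotic variances $\sigma_h^2\Theta_{jj}/n$. Here $\sigma_h^2=\E\psi(\epsilon_1)^2/\{\E\psi'(\epsilon_1)\}^2$ and $\psi(x)=\E L_h'(x-\epsilon_2)$.

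\begin{corollary}\label{cor}
Let $f\in\F$ be fixed, and suppose that (A3) holds with $s\log p=o(n)$. Then $t_f\sim2s\log p/\{nI(f)\}$ and $w_f^2\sim2\log p/\{nI(f)\}$. Wald intervals $\C^h$ with variances $\sigma_h^2\Theta_{jj}/n$ and the Bonferroni critical value at a fixed level satisfy
\[
|\C^h|^2/w_f^2\to4\sigma_h^2I(f)\ge4 .
\]
\end{corollary}

The factor $\sigma_h^2I(f)$ is the usual cost of a suboptimal score. The factor $4$ arises because, for a sparse vector, an interval need only extend from the debiased estimate towards zero.

\subsection{A sharp threshold for uniform adaptation}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Suppose that (A1)--(A3), (B1) and (B2) hold, and let $\gamma=(a+2)/(3a+2)$. All infima below are over $f\in\F$ and $\bs\in\mathcal B_s$.
\begin{itemize}
\item[(i)] If $s\log p\gg n^\gamma$, there are an estimator $\bar{\bm\beta}$ and intervals $\C$ that do not depend on $f$, and numbers $\kappa_n\to1$, such that
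\[
\inf\P\big\{\|\bar{\bm\beta}-\bs\|_\Sigma^2\le\kappa_nt_f\big\}\to1,\qquad
\inf\P\big\{\bs\in\C,\ |\C|^2\le\kappa_nw_f^2\big\}\to1 .
\]
\item[(ii)] If $s\log p=O(n^\gamma)$, there is a constant $\kappa>1$ such that all estimators $\bar{\bm\beta}$ and intervals $\C$ that do not depend on $f$ satisfy
\[
\inf\P\big\{\|\bar{\bm\beta}-\bs\|_\Sigma^2\le\kappa t_f\big\}\to0,\qquad
\inf\P\big\{\bs\in\C,\ |\C|^2\le\kappa w_f^2\big\}\to0 .
\]
This holds even if $\bS$ is known.
\item[(iii)] If $s\log p=o(n^\gamma)$, then (ii) holds for every $\kappa<B$.
\end{itemize}
The statements about estimators need neither (B1) nor (B2).
\end{theorem}

Part (ii) also applies along subsequences, so (\ref{threshold}) is necessary and sufficient for (i). The least favorable densities in (ii) vary with $n$. The result concerns uniformity and does not exclude adaptation at a fixed $f$. The condition $s^2\log^3p=o(\sqrt n)$ of \citet{cai2024} implies the condition of (iii) for every $a$. In that range, under our assumptions, no choice of loss or bandwidth gives uniform efficiency.

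The exponent has a simple explanation. A part of $f$ with mass $\tau$ carries Fisher information of constant order if it consists of peaks of width $\sqrt\tau$. Narrower peaks are blurred by the convolution in (\ref{bench}). The moment bound lets this part spread over a range of length $\tau^{-1/a}$, which holds about $\tau^{-1/a-1/2}$ peaks. Their positions must be learned from about $n\tau$ observations. The cost is negligible exactly when $n\tau\gg\tau^{-1/a-1/2}$, which is (\ref{threshold}).

\section{Conclusions and discussions}\label{sec4}

For Gaussian predictors in ultra-high dimension, we have identified the efficiency bound for simultaneous inference as the Fisher information of a convoluted error density. The order of the moment bound plays no role in this formula. It does determine how large $s\log p$ must be before the bound can be attained uniformly with an unknown density.

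Several questions remain. Firstly, (\ref{est}) is an exhaustive search, and we do not know the best constants attainable in polynomial time. Secondly, when $p$ is polynomial in $n$, terms involving $\log s$ should enter the constants, and our proofs do not cover this case. Lastly, the Gaussian design is used throughout, and other designs may lead to a different benchmark.

\appendix
\section{Properties of Gaussian convolution}

Statements that are uniform in $(f,\bs)$ are proved along arbitrary sequences of such pairs. The terms $o(\cdot)$, $o_p(\cdot)$ and $O_p(\cdot)$ refer to $n\to\infty$ with $\eta$ fixed. We abbreviate ``with probability tending to one'' to w.h.p. Note that (A3) gives $s\le n$ for large $n$ and $s\log n=o(d)$.

The first lemma includes de Bruijn's identity, which we prove because no second moment is available.

\begin{lemma}\label{lem:info}
Let $\epsilon$ have density $f$ on the line or a circle, with $I=I(f)<\infty$. Let $W$ be an independent standard Brownian motion, let $\epsilon(t)=\epsilon+W_t$, and let $\rho_t$ be the score of $f_t$. Then $I(f_t)$ is nonincreasing in $t$, and
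\begin{equation}\label{mom}
\int(f_t''/f_t)^2f_t\le I/t,\qquad \int\rho_t^4f_t\le 9I/(4t).
\end{equation}
For $u,v\ge0$, the variable $\iota_{u,v}=\log f_u(\epsilon(u))-\log f_{u+v}(\epsilon(u+v))$ has mean $\frac12\int_u^{u+v}I(f_t)\,dt$. For an absolute constant $C$ and $0\le\lambda\le1/2$,
\begin{align}
\log\E e^{\lambda\iota_{u,v}}&\le\lambda\E\iota_{u,v}+C\lambda^2Iv(1+v/u)\qquad(u>0),\label{uptail}\\
\log\E e^{-\lambda\iota_{0,v}}&\le-\lambda\E\iota_{0,v}+C\lambda^2Iv,\qquad \E\iota_{0,v}^2\le CIv.\label{lowtail}
\end{align}
\end{lemma}

\begin{proof}
Finite information implies that $f$ is bounded and uniformly continuous. Let $H_k$ be the orthonormal Hermite polynomials. Fix $t>0$, put $Z=W_t/\sqrt t$, and define
\[
c_k(y)=\E\{H_k(Z)\mid\epsilon(t)=y\}=\E\{H_k(Z)f(y-\sqrt tZ)\}/f_t(y).
\]
For $k\ge1$, Gaussian integration by parts gives $c_k(y)=(t/k)^{1/2}\E\{H_{k-1}(Z)\rho_0(\epsilon)\mid\epsilon(t)=y\}$. Since $Z$ and $\epsilon$ are independent, $\int c_k^2f_t\le tI/k$. Now $c_1=\sqrt t\rho_t$ and $c_2=tf_t''/(\sqrt2f_t)$. This gives $I(f_t)\le I$, hence monotonicity, and the first bound in (\ref{mom}). Being conditional expectations of polynomials in $Z$, the $c_k$ have all moments. Integrating $(\rho_t^3f_t)'=2\rho_t^4f_t-3\rho_t^2f_t''$ and applying the Cauchy--Schwarz inequality gives the second bound.

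Let $t=u+v$ with $u,v>0$. With respect to $Q=\phi_1\otimes f_t$, the pair $((W_t-W_u)/\sqrt v,\epsilon(t))$ has density
\[
\Lambda(z,y)=\frac{f_u(y-\sqrt vz)}{f_t(y)}=1+\sum_{k\ge1}(v/t)^{k/2}c_k(y)H_k(z),
\]
by Mehler's formula, and $\iota_{u,v}$ is $\log\Lambda$ evaluated at this pair. Therefore
\begin{equation}\label{chi}
\E(e^{\iota_{u,v}}+e^{-\iota_{u,v}}-2)=\E_Q(\Lambda-1)^2\le tI\sum_{k\ge1}(v/t)^k=Iv(1+v/u).
\end{equation}
We have $e^{\lambda x}\le1+\lambda x+\lambda^2x^2e^{|x|/2}$ and $x^2e^{|x|/2}\le C(e^x+e^{-x}-2)$. Thus (\ref{chi}) gives (\ref{uptail}), and also $\E\iota_{u,u}^2\le CIu$. Since $f_u\to f$ uniformly as $u\to0$, we have $\iota_{0,v}=\sum_{l\ge1}\iota_{v2^{-l},v2^{-l}}$ almost surely. Minkowski's inequality then gives $\E\iota_{0,v}^2\le CIv$.

Next, $\iota_{0,u+v}=\iota_{0,u}+\iota_{u,v}$ and $0\le\E\iota_{u,v}=\E_Q(\Lambda\log\Lambda-\Lambda+1)\le\E_Q(\Lambda-1)^2$. So $t\mapsto\E\iota_{0,t}$ is locally Lipschitz on $(0,\infty)$, and it tends to zero at zero. For fixed $t$ and $v\downarrow0$, the expansion shows that $(\Lambda-1)/\sqrt v\to z\rho_t(y)$ in $L^2(Q)$. The function $(x\log x-x+1)/(x-1)^2$ is bounded and tends to $1/2$ at $x=1$. The left derivative of $\E\iota_{0,t}$ is therefore $I(f_t)/2$, which proves the formula for the mean.

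Finally, $e^{-\lambda x}\le1-\lambda x+C\lambda^2(x^2+e^{-x}-1+x)$ for all real $x$. Since $\E e^{-\iota_{0,v}}\le1$ and $\E\iota_{0,v}\le Iv/2$, this completes the proof of (\ref{lowtail}).
\end{proof}

\begin{lemma}\label{lem:stab}
Let $f$ and $g$ be densities on the line or a circle with information at most $28B$. For $u,v>0$,
\[
\|(\sqrt{f_u}-\sqrt{g_u})'\|^2\le Cu^{-1/2}\|\sqrt f-\sqrt g\|,\qquad I(f_u)-I(f_{u+v})\le C(v/u)^{1/4}.
\]
\end{lemma}

\begin{proof}
We have $(\sqrt{f_u})''=\sqrt{f_u}\{f_u''/(2f_u)-\rho_u^2/4\}$, whose norm is at most $Cu^{-1/2}$ by (\ref{mom}). The same holds for $g$. Apply $\|G'\|^2\le\|G\|\|G''\|$ to $G=\sqrt{f_u}-\sqrt{g_u}$, and use that convolution decreases Hellinger distance. For the second claim take $g=f_v$. By convexity, $\|\sqrt f-\sqrt{f_v}\|^2\le\E\|\sqrt f-\sqrt{f(\cdot-W_v)}\|^2\le vI(f)/4$.
\end{proof}

\begin{lemma}\label{lem:class}
Under (A2) and (A3), there is a constant $C_1\ge1$ such that, with $\bar t=C_1\tau$, the following hold for all $f\in\F$.
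\begin{itemize}
\item[(i)] $\E\cos(x\epsilon)\ge1/2$ for $|x|\le\omega$, $I(f_t)\ge c/(1+t)$ for $t\ge0$, and $\Psi_f(\bar t)\ge5\tau$.
\item[(ii)] $2\tau/B\le t_f\le\bar t$, and $|\Psi_f^{-1}((1+x)\tau)-t_f|\le C|x|t_f$ for $|x|\le1$.
\item[(iii)] $I(f^\circ)\le B$, and $0\le I(f_t)-I(f_t^\circ)\le C(R^at)^{-1/2}$ for $0<t\le2\bar t$. Hence, under (Q), $\sup_{t\le\bar t}|\Psi_f(t)-\Psi_{f^\circ}(t)|=o(\tau)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) With $y=(8B)^{1/a}$ and $|x|\le\omega$, we have $\E\{1-\cos(x\epsilon)\}\le x^2y^2/2+2By^{-a}\le1/2$. Integration by parts gives
\[
I(f_t)^{1/2}\ge\int\sin(xz)\rho_t(z)f_t(z)\,dz=xe^{-x^2t/2}\E\cos(x\epsilon).
\]
Taking $x=\omega/\sqrt{1+t}$ gives the bound on $I(f_t)$. Thus $\Psi_f(t)\ge c\log(1+t)$. Since $\tau\le C_0$, a large $C_1$ gives $\Psi_f(\bar t)\ge5\tau$.

(ii) This follows from (i), since $c\le I(f_t)\le B$ on $[0,\bar t]$.

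(iii) Put $Y=\epsilon(t)$. The score of $f_t^\circ$ is $\E\{\rho_t(Y)\mid Y\bmod R\}$, also for $t=0$. Hence $I(f_t)-I(f_t^\circ)$ is the minimum of $\E\{\rho_t(Y)-\chi(Y)\}^2$ over $R$-periodic functions $\chi$. Take $\chi=[\rho_t]_x$ on $[-R/2,R/2)$. By (\ref{mom}), the minimum is at most
\[
2x^{-2}\E\rho_t(Y)^4+8x^2\P(|Y|\ge R/2)\le C(x^{-2}t^{-1}+x^2R^{-a}).
\]
Optimize over $x$. Integrating in $t$ then gives $|\Psi_f-\Psi_{f^\circ}|\le C(R^{-a}\bar t)^{1/2}=o(\tau)$ on $[0,\bar t]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sieve}]
Let $R=Mh\ge1$, where $M$ is an integer and $h\to0$, and put $\delta=h/\sqrt R$. Consider the continuous functions $G$ on the circle that are linear between the knots $kh$, take values in $\{\delta,2\delta,\dots\}$ at the knots, and satisfy $1\le\|G\|\le2$ and $\|G'\|^2\le7B$. Let $\Q(R,h)$ consist of the densities $g=G^2/\|G\|^2$. Each has $I(g)\le28B$ and $|(\log g)'|\le2(7B/h)^{1/2}/\delta$.

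The increments of $G/\delta$ between knots are integers whose squares sum to at most $7Bh/\delta^2=7BM$. There are at most $e^{7BM}(\sum_{z\in\mathbb Z}e^{-z^2})^M$ such sequences. Also $G(0)^2\le\|G\|^2/R+2\|G\|\|G'\|\le C$. Hence $\log|\Q(R,h)|\le CM+\log(C/\delta)$.

Let $\bar f$ be any density on the circle with $I(\bar f)\le B$. Let $G(kh)$ be the smallest multiple of $\delta$ exceeding the maximum of $\bar f^{1/2}$ on $[(k-1)h,(k+1)h]$. Let $\Delta_k$ be the variation of $\bar f^{1/2}$ on $[(k-1)h,(k+2)h]$, so that $\sum_k\Delta_k^2\le9hB/4$ by the Cauchy--Schwarz inequality. On $[kh,(k+1)h]$,
\[
0\le G-\bar f^{1/2}\le\Delta_k+\delta,\qquad|G'|\le(\Delta_k+\delta)/h .
\]
Since $M\delta^2=h$, we have $\sum_k(\Delta_k+\delta)^2\le7Bh$. Thus $\|G-\bar f^{1/2}\|^2\le7Bh^2$ and $\|G'\|^2\le7B$, and the corresponding $g$ belongs to $\Q(R,h)$ for small $h$. As $\bar f\le4g$,
\begin{equation}\label{approx}
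\KL(\bar f\|g)\le\int(\bar f-g)^2/g\le9\|\bar f^{1/2}-g^{1/2}\|^2\le Ch^2 .
\end{equation}

If $d\gg n^\gamma$, take $h=n^{-a/(3a+2)}$, $M=\lceil n^\gamma\rceil$ and $\Q=\Q(R,h)$. Then $R^{-a}\le h^2=n^{\gamma-1}=o(\tau)$ and $\log|\Q|=O(n^\gamma)=o(d)$. Since (\ref{approx}) applies to every $f_v^\circ$, Condition (Q) holds.

If $f$ is known, take $h=1/n$ and $R=n^{\lceil2/a\rceil}$, and choose $A$ accordingly. Let $\Q$ contain only the approximants (\ref{approx}) of $f_{v'}^\circ$, where $v'\in[0,n]$ runs over the multiples of $n^{-2A-4}$. Then $\log|\Q|=O(\log n)$. For $0\le v-v'\le n^{-2A-4}$, the Lipschitz bound and $\E\iota_{v',v-v'}\ge0$ give $\KL(f_v^\circ\|g)\le\KL(f_{v'}^\circ\|g)+n^{-2}$. So (Q) holds again.
\end{proof}

\section{Lower bounds for a known density}

We allow errors that are not identically distributed, as this is needed for Theorem \ref{thm:main}.

\begin{lemma}\label{lem:low}
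Assume (A1) and (A3), and fix $\eta\in(0,1/4)$ and $c_0>0$. Let $t\ge c_0\tau$, and let $J:[0,t]\to[c_0,B]$ be nonincreasing with $\int_0^tJ\le2(1-2\eta)\tau$. Put $w^2=2(1-\eta)\ell/\{nJ(t)\}$. There are priors $\Pi$ and, under (B1), $\Pi'$ on $\mathcal B_s$ with the following property. Whenever the errors are independent of each other and of the design, with densities $f^{(i)}$ satisfying
\begin{equation}\label{dom}
\frac1n\sum_{i=1}^nI(f^{(i)}_u)\le J(u)\qquad(0\le u\le t),
\end{equation}
every estimator $\bar{\bm\beta}$ and all intervals $\C$ satisfy
\[
\P_\Pi\{\|\bar{\bm\beta}-\bs\|_\Sigma^2\le(1-\eta)t\}=o(1),\qquad\P_{\Pi'}\{\bs\in\C,\ |\C|\le(1-\eta)w\}=o(1).
\]
The priors do not depend on the $f^{(i)}$. The $o(1)$ terms are uniform in $J$, $t$, the $f^{(i)}$ and the procedure.
\end{lemma}

\begin{proof}
In this proof constants may depend on $\eta$ and $c_0$.

\emph{Step 1: the priors.} Let $m=\lceil(1-\eta)s\rceil$. Define $0=t_0<\dots<t_m=t$ by $\int_0^{t_k}J=(k/m)\int_0^tJ$. Put $t_{m+1}=t+w^2$ and $v_k=t_k-t_{k-1}$. By (\ref{dom}) and the monotonicity of information, for $1\le k\le m+1$,
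\begin{equation}\label{layers}
\frac12\sum_i\int_{t_{k-1}}^{t_k}I(f_u^{(i)})\,du\le(1-\eta)\ell,\qquad v_k\le C\ell/n,\qquad v_k\le Ct_{k-1}\ \text{ if }k\ge2 .
\end{equation}

Let $N=\lfloor p^{1-\eta/4}\rfloor$ and $N_1=\lfloor p^{\eta/4}/(m+1)\rfloor$. By (A3), both exceed every fixed power of $n$. Take $(m+1)N_1$ disjoint subsets of $\{1,\dots,p\}$ of size $N$, and assign $N_1$ of them to each layer $k\le m+1$. Independently for each $k$, choose one of its sets $\mathcal A_k$ uniformly, and then choose $j_k\in\mathcal A_k$ uniformly.

For an index $j$ in the first $m$ layers, let $\bm z_j$ be the $j$th coordinate vector. For $j$ in the last layer, let $\bm z_j=\widetilde\bT_j/\|\widetilde\bT_j\|_\Sigma$, where $\widetilde\bT$ retains the entries of $\bT$ of magnitude at least $\varrho$. By (B1), $\|\widetilde\bT_j-\bT_j\|_2^2\le C_\Theta\varrho^{2-q}$. Fix $\varrho\in(0,1)$ so that $\|\widetilde\bT_j-\bT_j\|_\Sigma\le\eta/2$. Since $\|\bT_j\|_\Sigma^2=\Theta_{jj}\ge1$, the $j$th entry of this $\bm z_j$ exceeds $(1-\eta)\Theta_{jj}^{1/2}$. The matrix $\widetilde\bT$ has bounded entries and boundedly many nonzero entries in each row and column. Thus in every layer the matrix $\mathbf\Gamma=(\bm z_j^\top\bS\bm z_l)_{j,l\in\mathcal A_k}$ has unit diagonal and $\lambda_{\max}(\mathbf\Gamma)\le C$.

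Let $\bs=\sum_{k\le\bar m}\sqrt{v_k}\,\bm z_{j_k}$, with $\bar m=m$ under $\Pi$ and $\bar m=m+1$ under $\Pi'$. Since $s-m\to\infty$ and $t\le C$, both priors are supported on $\mathcal B_s$ for large $n$.

\emph{Step 2: each layer looks like Gaussian noise.} Condition on the sets $\mathcal A_k$. Let $\mathbf X$ be the design matrix and $\bm\zeta$ an independent $N(\bm 0,\mathbf I_n)$ vector, and put
\[
\bm Y^{(k)}=\bm\epsilon+\sqrt{t_k}\,\bm\zeta+\sum_{k<l\le\bar m}\sqrt{v_l}\,\mathbf X\bm z_{j_l}.
\]
Then $\bm Y^{(0)}$ is the response, while $\bm Y^{(\bar m)}$ is independent of $\mathbf X$ with a law that does not depend on the sets. Let $\Delta_k$ be the total variation distance between the laws of $(\mathbf X,\bm Y^{(k-1)})$ and $(\mathbf X,\bm Y^{(k)})$. Revealing $j_l$ for $l>k$ can only increase it, so
\[
2\Delta_k\le\E\Big|\frac1N\sum_{j\in\mathcal A_k}\Lambda_j-1\Big|,\qquad
\Lambda_j=\prod_{i=1}^n\frac{f^{(i)}_{t_{k-1}}(y_i-\sqrt{v_k}\,\bm X_i^\top\bm z_j)}{f^{(i)}_{t_k}(y_i)},
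\]
where the $y_i\sim f^{(i)}_{t_k}$ are independent of each other and of $\mathbf X$. Note that $\E(\Lambda_j\mid\bm y)=1$.

Let $\bar\Lambda_j=\Lambda_j\mathbf 1\{\Lambda_j\le p^{1-\eta/2}\}$. Given $\bm y$, this is a fixed function of the standard Gaussian vector $\mathbf X\bm z_j$. Its Hermite expansion gives $\mathrm{Cov}(\bar\Lambda_j,\bar\Lambda_l\mid\bm y)=\sum_{r\ge1}b_r\Gamma_{jl}^r$, where $b_r\ge0$ and $\sum_rb_r\le\E(\bar\Lambda_j^2\mid\bm y)\le p^{1-\eta/2}$. By the Schur product theorem, the entrywise powers of $\mathbf\Gamma$ have largest eigenvalue at most $\lambda_{\max}(\mathbf\Gamma)$. So the average of the $\bar\Lambda_j$ has conditional variance at most $Cp^{1-\eta/2}/N$, and
\[
2\Delta_k\le Cp^{-\eta/8}+2\E(\Lambda_j-\bar\Lambda_j)=Cp^{-\eta/8}+2\P\Big\{\sum_i\iota^{(i)}>(1-\eta/2)\ell\Big\}.
\]
Here the $\iota^{(i)}$ are independent, and $\iota^{(i)}$ is the variable $\iota_{t_{k-1},v_k}$ of Lemma \ref{lem:info} for $f^{(i)}$. By (\ref{layers}) their sum has mean at most $(1-\eta)\ell$. For $k=1$, (\ref{lowtail}) and Chebyshev's inequality bound the probability by $C/\ell$. For $k\ge2$, (\ref{uptail}) bounds it by $\exp(-\lambda\eta\ell/2+C\lambda^2\ell)\le p^{-c}$ for a small $\lambda$. Hence $\sum_k\Delta_k\le C/\ell+Cnp^{-c}=o(1)$.

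Thus, up to $o(1)$ in total variation, the data are independent of the sets $\mathcal A_k$. A given index lies in a chosen set with probability at most $1/N_1$. Therefore every data-dependent list $\mathcal L$ of at most $n^5$ indices satisfies
\begin{equation}\label{list}
\P(j_k\in\mathcal L\text{ for some }k\le\bar m)\le n^5/N_1+o(1)=o(1).
\end{equation}

\emph{Step 3: estimation.} Under $\Pi$ we have $\|\bs\|_\Sigma\le C$, so we may assume that $\|\bar{\bm\beta}\|_\Sigma\le C$. Apply (\ref{list}) to $\mathcal L=\{j:|(\bS\bar{\bm\beta})_j|>n^{-2}\}$, which has at most $Cn^4$ elements. It gives $|\bar{\bm\beta}^\top\bS\bs|\le n^{-2}\|\bs\|_1=o(t)$ w.h.p. For $k\ne l$, $\E|\Sigma_{j_kj_l}|\le C_\Sigma N^{-1/2}$, so $\E|\|\bs\|_\Sigma^2-t|\le CstN^{-1/2}=o(t)$. Hence $\|\bar{\bm\beta}-\bs\|_\Sigma^2\ge t-o_p(t)$.

\emph{Step 4: intervals.} Under $\Pi'$, let $\mathcal L=\{j:0\notin\C_j\}$ if this set has at most $s$ elements, and let $\mathcal L$ be empty otherwise. The first case holds whenever $\bs\in\C$. By (\ref{list}), the index $j=j_{m+1}$ is outside $\mathcal L$ w.h.p. If also $\bs\in\C$, then $\C_j$ contains both $0$ and $\beta_j^*>(1-\eta)w\Theta_{jj}^{1/2}$. Thus $|\C|>(1-\eta)w$.
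\end{proof}

\begin{proof}[Proofs of Theorem \ref{thm:est}(i) and Theorem \ref{thm:low}]
Apply Lemma \ref{lem:low} with $J(u)=I(f_u)$ and $t=\Psi_f^{-1}((1-2\eta)\tau)$. Lemma \ref{lem:class} verifies its conditions and gives $t\ge(1-C\eta)t_f$. Lemma \ref{lem:stab} gives $J(t)\le I(f_{t_f})+C\eta^{1/4}$, so $w\ge(1-C\eta^{1/4})w_f$. Since $\eta$ can be arbitrarily small, both results follow.
\end{proof}

\section{Upper bounds}

Let $\mathcal S=\supp(\bs)$. We will use the following fact twice. If $r_1,\dots,r_{n'}$ are i.i.d.\ from $f_v^\circ$, with $n'\le n$ and $v\le\bar t$, and $g\in\Q$ minimizes $\KL(f_v^\circ\|g)$, then
\begin{equation}\label{code}
\sum_i\log\{f_v^\circ(r_i)/g(r_i)\}\le o_p(d).
\end{equation}
Indeed, the sum $U$ has mean $o(d)$ by (Q), and its negative part has mean at most one because $\E e^{-U}\le1$.

\begin{lemma}\label{lem:pilot}
Assume (A1)--(A3) and (Q), and compute (\ref{est}) from $n'\in[n/2,n]$ observations. Then $\|\hb-\bs\|_\Sigma^2<\bar t$ w.h.p., and $n'\Psi_f(\|\hb-\bs\|_\Sigma^2)\le(1+\eta)d+o_p(d)$.
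\end{lemma}

Theorem \ref{thm:est}(ii) follows from the case $n'=n$ and Lemma \ref{lem:class}(ii).

\begin{proof}
Put $v(\bm b)=\min(\|\bm b-\bs\|_\Sigma^2,\bar t)$ and
\[
D(\bm b,g)=\sum_i\log\frac{f^\circ(\epsilon_i)}{g(Y_i-\bm X_i^\top\bm b)},\qquad
\Phi(\bm b)=n'\Psi_f(v(\bm b))+(1+\eta)\ell\|\bm b\|_0 .
\]
The pair $(\hb,\widehat g)$ minimizes $D(\bm b,g)+(1+\eta)\ell\|\bm b\|_0$. Denote the minimum by $\widehat\Phi$.

\emph{Step 1: a fixed candidate.} For $\bm c\in\mathcal G$, let $x=v(\bm c)/\|\bm c-\bs\|_\Sigma^2$, with $x=1$ if $\bm c=\bs$. Using auxiliary independent standard normal variables $Z_i$, define
\[
U_i=x\bm X_i^\top(\bs-\bm c)+\{v(\bm c)(1-x)\}^{1/2}Z_i,\qquad
\iota(\bm c)=\sum_i\log\frac{f^\circ(\epsilon_i)}{f^\circ_{v(\bm c)}(\epsilon_i+U_i)} .
\]
Then $U_i\sim N(0,v(\bm c))$. By (\ref{lowtail}), for $0<y<1$, the probability that $\iota(\bm c)\le n'\Psi_{f^\circ}(v(\bm c))-yd$ is at most $e^{-cy^2d}$. With Lemma \ref{lem:class}(iii), every nonrandom $\mathcal N\subset\mathcal G$ with $\log|\mathcal N|=o(d)$ therefore satisfies
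\begin{equation}\label{small}
\min_{\bm c\in\mathcal N}\{\iota(\bm c)-n'\Psi_f(v(\bm c))\}\ge-o_p(d).
\end{equation}
Now let $\bm e\in\R^p$ satisfy $\bm e^\top\bS(\bm c-\bs)=0$. The variable $\bm X_i^\top(\bs-\bm c-\bm e)-U_i$ is uncorrelated with $U_i$, and hence independent of $\epsilon_i+U_i$. So the residual at $\bm c+\bm e$ is an independent shift of $\epsilon_i+U_i$. Every shift of $g$ is a density on the circle, which gives $\E\exp\{\iota(\bm c)-D(\bm c+\bm e,g)\}\le1$. Thus
\begin{equation}\label{markov}
\P\{D(\bm c+\bm e,g)\le\iota(\bm c)-y\}\le e^{-y}\qquad(y>0,\ g\in\Q).
\end{equation}

\emph{Step 2: splitting a candidate.} Join the indices $j$ and $l$ if $|\Sigma_{jl}|>n^{-A-6}$. By (A1), this graph has degrees at most $C_\Sigma^2n^{2A+12}$. For $\bm b\in\mathcal G$, let $\bm c=\bm c(\bm b)$ be the restriction of $\bm b$ to the indices that lie in $\mathcal S$ or are connected to $\mathcal S$ by a path within $\mathcal S\cup\supp(\bm b)$. Put $k(\bm b)=\|\bm b-\bm c\|_0$.

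The support of $\bm c$ can be listed so that each index lies in $\mathcal S$, or is adjacent to $\mathcal S$ or to an earlier index. Each nonzero entry has at most $2n^2$ possible values. So $\bm c(\bm b)$ ranges over a nonrandom set of size $e^{O(s\log n)}=e^{o(d)}$. Likewise, uniformly in $k\le s$,
\begin{equation}\label{count}
|\{\bm b\in\mathcal G:k(\bm b)=k\}|\le p^ke^{o(d)} .
\end{equation}

Write $\bm b-\bm c=\bm e+\bm e'$, where $\bm e'$ is the $\bS$-orthogonal projection onto the span of $\bm c-\bs$. No edge joins the supports of $\bm b-\bm c$ and $\bm c-\bs$, which are disjoint. If $\bm c\ne\bs$, it follows that
\[
\|\bm e'\|_1\le n^{-A-6}\|\bm b-\bm c\|_1\frac{\|\bm c-\bs\|_1^2}{\|\bm c-\bs\|_\Sigma^2}\le n^{-A-6}\cdot sn\cdot2sC_\Sigma\le Cn^{-A-3},
\]
and otherwise $\bm e'=\bm 0$. We have $\max_{i,j}|X_{ij}|\le n$ w.h.p. On this event the Lipschitz bound in (Q) gives $|D(\bm b,g)-D(\bm c+\bm e,g)|\le C/n$ for all $\bm b$ and $g$. Apply (\ref{markov}) with $y=k(\bm b)\ell+y'd$ for an arbitrary fixed $y'>0$, and take a union bound using (\ref{count}). Together with (\ref{small}), this gives
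\begin{equation}\label{all}
D(\bm b,g)\ge n'\Psi_f(v(\bm c(\bm b)))-k(\bm b)\ell-o_p(d)\qquad\text{uniformly on }\mathcal G\times\Q .
\end{equation}

\emph{Step 3: few unrelated indices are selected.} Let $\bm b_0$ minimize $\Phi$ over $\mathcal G$. Rounding $\bs$ shows that $\Phi(\bm b_0)\le(1+\eta)d+o(d)$. Since $n'\Psi_f(\bar t)\ge5d/2$, we have $v(\bm b_0)<\bar t$. The residuals at $\bm b_0$ are therefore exactly $\epsilon_i+U_i$. By (\ref{lowtail}), $\iota(\bm b_0)$ has variance $O(d)$, and its mean is at most $n'\Psi_f(v(\bm b_0))$. With (\ref{code}), this gives
\begin{equation}\label{minval}
\widehat\Phi\le\Phi(\bm b_0)+o_p(d)\le(1+\eta)d+o_p(d).
\end{equation}
On the other hand, (\ref{all}) gives
\[
\widehat\Phi\ge\Phi(\bm c(\hb))+\eta k(\hb)\ell-o_p(d)\ge\Phi(\bm b_0)+\eta k(\hb)\ell-o_p(d).
\]
Hence $k(\hb)=o_p(s)$.

\emph{Step 4: conclusion.} Choose a nonrandom $k_n=o(s)$ with $k(\hb)\le k_n$ w.h.p. By (\ref{count}), the set $\mathcal N=\{\bm b\in\mathcal G:k(\bm b)\le k_n\}$ has size $e^{o(d)}$. Apply (\ref{small}) to $\mathcal N$, and (\ref{markov}) with $\bm e=\bm 0$ to every pair in $\mathcal N\times\Q$. This gives $\widehat\Phi\ge n'\Psi_f(v(\hb))-o_p(d)$. By (\ref{minval}), $v(\hb)<\bar t$ w.h.p., and the lemma follows.
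\end{proof}

\begin{lemma}\label{lem:stein}
Let $r_i=\epsilon_i'+\bm X_i^\top\bm\delta$, $i\le n_0$, be i.i.d., with $\epsilon_i'$ independent of $\bm X_i$. Let $\psi$ be Lipschitz, with $|\psi|\le n$ and $\E\psi(r_1)^2\le C$. For any nonrandom finite set $\mathcal Z\subset\R^p$, uniformly in $\bm z\in\mathcal Z$,
\[
\sum_i\psi(r_i)\bm X_i^\top\bm z=n_0\,\E\psi'(r_1)\,\bm z^\top\bS\bm\delta+\|\bm z\|_\Sigma\,O_p\big(\{n\log(n|\mathcal Z|)\}^{1/2}\big).
\]
\end{lemma}

\begin{proof}
Put $Z_i=\bm X_i^\top\bm\delta/\|\bm\delta\|_\Sigma$ and write $\bm X_i^\top\bm z=xZ_i+\bm X_i^\top\bm z^\perp$, where $x=\bm z^\top\bS\bm\delta/\|\bm\delta\|_\Sigma$ satisfies $|x|\le\|\bm z\|_\Sigma$. The first term is absent if $\bm\delta=\bm 0$. Stein's identity gives $\E\psi(r_1)Z_1=\|\bm\delta\|_\Sigma\E\psi'(r_1)$. Splitting at $Z_1^2=8\log n$ gives $\E\psi(r_1)^2Z_1^2\le C\log n$. Chebyshev's inequality thus controls $\sum_i\psi(r_i)Z_i$, which does not depend on $\bm z$. Given the $r_i$, the sum $\sum_i\psi(r_i)\bm X_i^\top\bm z^\perp$ is centered Gaussian with variance at most $\|\bm z\|_\Sigma^2\sum_i\psi(r_i)^2=\|\bm z\|_\Sigma^2O_p(n)$. A union bound completes the proof.
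\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Let $\bm\delta_k=\bs-\hb_k$ and $v_k=\|\bm\delta_k\|_\Sigma^2$. By Lemmas \ref{lem:pilot} and \ref{lem:class}(ii), $v_k\le\min\{\bar t,(1+C\eta)t_f\}$ w.h.p.\ for all $k\le K$.

\emph{Step 1: the densities.} Given $\hb_k$, the wrapped residuals on $\mathcal I_{K+1}$ are i.i.d.\ from $f_{v_k}^\circ$. Put $H(g)=\|g^{1/2}-(f_{v_k}^\circ)^{1/2}\|$. The square root of the likelihood ratio of $g$ to $f^\circ_{v_k}$ has mean at most $\exp\{-n_0H(g)^2/2\}$. By Markov's inequality, w.h.p.\ the log likelihood ratio is at most $-n_0H(g)^2+2\log|\Q|+\sqrt d$ for all $g\in\Q$. By (\ref{code}), its maximum is at least $-o_p(d)$. Hence $H(\widehat g_k)=o_p(\sqrt\tau)$.

\emph{Step 2: the scores.} Both $\hb_k$ and $\psi_k$ are independent of fold $k$. Given the other folds, the wrapped $r_i$, $i\in\mathcal I_k$, have density $\bar f=f^\circ_{v_k+u}$. Let $\bar\rho$ be its score and let $\bar g=\widehat g_k*\phi_u$. We have $\psi_k\bar g^{1/2}=[-2(\bar g^{1/2})']_{\nu\bar g^{1/2}}$, and similarly for $[\bar\rho]_\nu\bar f^{1/2}$. Clipping is $1$-Lipschitz in both its argument and its level. So Step 1 and Lemma \ref{lem:stab} give
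\[
\|(\psi_k-[\bar\rho]_\nu)\bar f^{1/2}\|\le2\nu\|\bar f^{1/2}-\bar g^{1/2}\|+2\|(\bar f^{1/2}-\bar g^{1/2})'\|=o_p(1).
\]
By (\ref{mom}), $\int(\bar\rho-[\bar\rho]_\nu)^2\bar f\le\nu^{-2}\int\bar\rho^4\bar f\le C\eta^2$. Therefore, w.h.p., both $\alpha_k=\int\psi_k'\bar f=\int\psi_k\bar\rho\bar f$ and $\int\psi_k^2\bar f$ are within $C\eta$ of $I(\bar f)$. Lemmas \ref{lem:stab} and \ref{lem:class}(iii) give $I(f_{t_f})-C\eta^{1/4}\le I(\bar f)\le B$ w.h.p. The conditional variance of $\sum_{i\in\mathcal I_k}\psi_k(r_i)^2$ is at most $Cn\nu^2=o(n^2)$. For small $\eta$ we conclude that, w.h.p.,
\begin{equation}\label{width}
c(\ell/n)^{1/2}\le\widehat w\le(1+C\eta^{1/4})w_f,\qquad|\vartheta-1|\le C\eta,\quad\text{where }\vartheta=\frac{n_0}V\sum_{k\le K}\alpha_k .
\end{equation}

\emph{Step 3: the debiased estimates.} Let $T_j=\sum_{k\le K}\sum_{i\in\mathcal I_k}\psi_k(r_i)\bm X_i^\top\bT_j$. Apply Lemma \ref{lem:stein} to each fold, conditionally on the others, with $\mathcal Z=\{\widehat\bT_j-\bT_j:j\le p\}$. By (B2),
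\begin{equation}\label{plug}
\max_{j,k}|(\widehat\bT_j-\bT_j)^\top\bS\bm\delta_k|=o_p\{(\tau/s)^{1/2}\}=o_p\{(\ell/n)^{1/2}\}.
\end{equation}
Thus $\max_j|\widetilde\beta_j-T_j/V|=o_p(\widehat w)$. Apply the lemma again with $\mathcal Z=\{\bT_j:j\in\mathcal S\}$. We have $\log(ns)=o(\ell)$, and $\bT_j^\top\bS\bm\delta_k=\beta_j^*$ for $j\notin\widehat{\mathcal S}$. Hence
\begin{equation}\label{signal}
\max_{j\in\mathcal S\setminus\widehat{\mathcal S}}|\widetilde\beta_j-\vartheta\beta_j^*|=o_p(\widehat w).
\end{equation}

Now fix $j\notin\mathcal S$. Recompute the values $\psi_k(r_i)$ with the additional constraint $b_j=0$ in (\ref{est}). The recomputed values depend only on the errors, the $\zeta_i$ and the predictors other than the $j$th. They are therefore independent of the variables $\bm X_i^\top\bT_j$, which are i.i.d.\ $N(0,\Theta_{jj})$. They equal the original values when $j\notin\widehat{\mathcal S}$. Consequently,
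\[
\P\{j\notin\widehat{\mathcal S},\ |T_j|>(2\ell\,\Theta_{jj}V)^{1/2}\}\le\P(|Z|>\sqrt{2\ell})=o(1/p).
\]
A union bound shows that $\widehat{\mathcal A}\subset\mathcal S\cup\widehat{\mathcal S}$ w.h.p. In particular, $|\widehat{\mathcal A}|\le(K+1)s$ w.h.p.

\emph{Step 4: coverage and length.} If $j\notin\widehat{\mathcal A}\cup\mathcal S$, then $\beta_j^*=0\in\C_j$. If $j\in\mathcal S\setminus\widehat{\mathcal A}$, then $|\widetilde\beta_j|\le C\widehat w$. By (\ref{width}) and (\ref{signal}), w.h.p.\ all such $j$ satisfy $|\widetilde\beta_j-\beta_j^*|\le C\eta\widehat w\le\sqrt\eta\,\widehat w$, provided $\eta$ is small.

For $j\in\widehat{\mathcal A}$, apply Lemma \ref{lem:stein} to $\mathcal I_{K+2}$, given everything else, with $\psi(x)=\sin(\omega x)$ and $\mathcal Z=\{\widehat\bT_j:j\in\widehat{\mathcal A}\}$. Here $\alpha=\E\psi'(r_i)=\omega e^{-\omega^2v_1/2}\E\cos(\omega\epsilon_1)\ge c$. By (\ref{plug}), the numerator in Step 5 of Algorithm 1 equals $n_0\alpha\delta_{1j}+o_p(\sqrt{n\ell})$, uniformly in $j\in\widehat{\mathcal A}$. The denominator equals $n_0\alpha+O_p(\sqrt n)$, and $|\delta_{1j}|\le C$. So $\max_{j\in\widehat{\mathcal A}}|\check\beta_j-\beta_j^*|=o_p(\widehat w)$, and $\bs\in\C$ w.h.p.

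Finally, $\C_j$ has length at most $\{(1+\eta)|\widehat\Theta_{jj}|^{1/2}+2\sqrt\eta\}\widehat w$. Since $\Theta_{jj}\ge1$, the bound on $|\C|$ follows from (B2) and (\ref{width}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $t_f\to0$. Fisher information is lower semicontinuous and decreases under convolution, so $I(f_t)\to I(f)$ as $t\to0$. This gives the first two claims. The Bonferroni critical value is asymptotic to $\sqrt{2\ell}$, so $|\C^h|^2\sim8\sigma_h^2\ell/n$. Finally, $\E\psi'(\epsilon_1)=\E\psi(\epsilon_1)\rho_0(\epsilon_1)$, and the Cauchy--Schwarz inequality gives $\sigma_h^2I(f)\ge1$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Part (i) follows from Proposition \ref{prop:sieve}, Theorem \ref{thm:est}(ii) and Theorem \ref{thm:up} by letting $\eta$ tend to zero sufficiently slowly. For (ii) and (iii), assume that $d=O(n^\gamma)$, so that $\tau\to0$.

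\emph{Step 1: a random error density.} Fix constants $D>4$ and $D'\ge1$, to be chosen later. The constants $c$ and $C$ below do not depend on them. Put
\[
\sigma^2=D'\tau,\qquad\pi=(B-1)\sigma^2,\qquad r=\frac14\Big(\frac{B-\E|Z|^a}{\pi}\Big)^{1/a},\qquad M=\Big\lfloor\frac r{D\sigma}\Big\rfloor .
\]
Then $r$, $M$ and $n\pi$ tend to infinity. Take $M$ consecutive cells of length $D\sigma$ in $[r,2r]$, with centers $x_1,\dots,x_M$. Let $\xi_1,\dots,\xi_M$ be independent $N(0,1)$ variables, put $\mu_l=x_l+\sqrt D\sigma\xi_l$, and define
\[
f^\xi=(1-\pi)\phi_1+\frac\pi M\sum_{l=1}^M\phi_{\sigma^2}(\cdot-\mu_l).
\]
Call $l$ regular if $|\mu_l-x_l|\le D\sigma/4$. Let $\Xi$ be the event that $\max_l|\mu_l|\le3r$ and that the proportion of irregular indices is at most $3e^{-D/32}$. Gaussian tail bounds and the law of large numbers give $\P(\Xi)\to1$.

By convexity, $I(f^\xi)\le1+\pi/\sigma^2=B$. On $\Xi$, for large $n$, the $a$th absolute moment of $f^\xi$ is at most $\E|Z|^a+\pi(4r)^a=B$. Hence $f^\xi\in\F$ on $\Xi$.

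\emph{Step 2: information when $f^\xi$ is known.} We claim that on $\Xi$, for large $n$,
\begin{equation}\label{oracle}
I(f^\xi_u)\ge(1-Ce^{-cD})\Big(1+\frac\pi{\sigma^2+u}\Big)\qquad(0\le u\le2\tau).
\end{equation}
Let $Y\sim f_u^\xi$, and let $L\in\{0,\dots,M\}$ be its mixture label, with $0$ for the main component. Put $S=Y/(1+u)$ if $L=0$, and $S=(Y-\mu_L)/(\sigma^2+u)$ otherwise. The score of $f_u^\xi$ is $\E(S\mid Y)$. Hence, for any function $\chi$,
\[
I(f_u^\xi)\ge\E S^2-\E\{S-\chi(Y)\}^2,\qquad\E S^2=1-o(1)+\pi/(\sigma^2+u).
\]
Take $\chi(y)=y/(1+u)$ on $[-D,D]$, $\chi(y)=(y-\mu_l)/(\sigma^2+u)$ on the cell of each regular $l$, and $\chi=0$ elsewhere. Then $|\chi|\le D/\sigma$.

Given $L\ge1$, we have $S=\chi(Y)$ unless $L$ is irregular or $|Y-\mu_L|\ge D\sigma/4$. Since $\sigma^2+u\le3\sigma^2$, this exception has conditional probability at most $Ce^{-cD}$. By the Cauchy--Schwarz inequality, the labels $L\ge1$ contribute at most $C\pi\sigma^{-2}D^2e^{-cD}$ to $\E\{S-\chi(Y)\}^2$. The label $0$ contributes at most $Ce^{-cD}+2D^2\sigma^{-2}\P(\sqrt2|Z|\ge r)$. The last term tends to zero because $r\asymp\sigma^{-2/a}$. After reducing $c$, this proves (\ref{oracle}).

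\emph{Step 3: information when $f^\xi$ is unknown.} Draw $\xi$ at random, and then draw the errors i.i.d.\ from $f^\xi$. Reveal their labels $L_1,\dots,L_n$, which are independent of $\xi$, but do not reveal $\xi$. Put $x_0=0$. Given the labels, the vector $(\epsilon_i-x_{L_i})_{i\le n}$ is centered Gaussian with a block diagonal covariance matrix. The label $0$ gives an identity block, and each occupied label $l\ge1$ gives a block $\sigma^2(\mathbf I+D\bm 1\bm 1^\top)$.

Subtract $x_{L_i}$ from $Y_i$, and multiply the response and the design by an orthogonal matrix that diagonalizes this covariance matrix. Given the labels, this transformation is invertible and preserves the law of the design. It yields the same linear model with independent Gaussian errors. Let $N_+$ be the number of $i$ with $L_i\ge1$, and $N_*$ the number of occupied labels $l\ge1$. Of the new errors, $n-N_+$ have variance $1$, $N_+-N_*$ have variance $\sigma^2$, and $N_*$ have variance at least $D\sigma^2$. For $u\le2\tau$, the left side of (\ref{dom}) is therefore at most
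\begin{equation}\label{blind}
1+\frac{N_+-(1-3/D)N_*}{n(\sigma^2+u)} .
\end{equation}

The mean number of observations per peak is
\begin{equation}\label{lambda}
\lambda_n=n\pi/M\le CDn\sigma^{3+2/a}=CD\,(D'd/n^\gamma)^{(3a+2)/(2a)},
\end{equation}
so $\bar\lambda=\limsup\lambda_n$ is finite. We have $N_+=n\pi\{1+o_p(1)\}$ and $\E N_*\ge M(1-e^{-\lambda_n})\ge n\pi/(1+\lambda_n)\to\infty$. The occupancy indicators are negatively correlated, so $\mathrm{Var}(N_*)\le\E N_*$. By (\ref{blind}), w.h.p.\ over the labels, (\ref{dom}) holds on $[0,2\tau]$ with the nonrandom function
\[
J(u)=1+\frac{\theta\pi}{\sigma^2+u},\qquad\theta=1-\frac{1-4/D}{1+\bar\lambda}\in(0,1).
\]
Note that $1\le J\le B$.

\emph{Step 4: comparison.} For $u\le2\tau$ we have $\pi/(\sigma^2+u)\ge b$, where $b=(B-1)D'/(D'+2)$. The ratio $(1+x)/(1+\theta x)$ increases in $x$. So for large $D$, (\ref{oracle}) gives, on $\Xi$,
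\begin{equation}\label{gap}
I(f_u^\xi)\ge\kappa_0J(u)\quad(0\le u\le2\tau),\qquad\kappa_0=(1-Ce^{-cD})\frac{1+b}{1+\theta b}.
\end{equation}
For (ii), take $D'=1$. By (\ref{lambda}), $\bar\lambda$ is at most a fixed multiple of $D$, so $1-\theta$ is at least a fixed multiple of $1/D$ for large $D$. This dominates $e^{-cD}$, and hence $\kappa_0>1$ when $D$ is large enough. For (iii), $\bar\lambda=0$ and $\theta=4/D$, so $\kappa_0\to B$ as $D,D'\to\infty$. It remains to prove the conclusion of (ii) for any fixed $\kappa\in(1,\kappa_0)$.

Choose $\eta\in(0,1/4)$ with $(1-3\eta)\kappa_0\ge\kappa$. Define $t\in[\tau/B,2\tau]$ by $\int_0^tJ=2(1-2\eta)\tau$, and let $w$ be as in Lemma \ref{lem:low}. Let $f=f^\xi$ with $\xi\in\Xi$. By (\ref{gap}), $\Psi_f(t)\ge(1-2\eta)\kappa_0\tau$. Since $\Psi_f$ is concave and vanishes at zero, $t\ge(1-2\eta)\kappa_0t_f\ge t_f$. It follows that $I(f_{t_f})\ge I(f_t)\ge\kappa_0J(t)$. Thus
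\begin{equation}\label{final}
\kappa t_f\le(1-\eta)t,\qquad\kappa w_f^2\le(1-\eta)^2w^2 .
\end{equation}

Draw $\bs$ from the prior $\Pi$ or $\Pi'$ of Lemma \ref{lem:low}, independently of $\xi$ and the labels. This is possible because $J$ and $t$ are nonrandom. Given the labels, a procedure that does not depend on $f$ is a procedure in the transformed model of Step 3. Apply Lemma \ref{lem:low} there and average over the labels. The events
\[
\{\|\bar{\bm\beta}-\bs\|_\Sigma^2\le(1-\eta)t\}\qquad\text{and}\qquad\{\bs\in\C,\ |\C|\le(1-\eta)w\}
\]
have probability $o(1)$ on average over $\xi$ and the respective prior. Since $\P(\Xi)\to1$, for each event there are $\xi\in\Xi$ and $\bs\in\mathcal B_s$ at which its probability is $o(1)$. By (\ref{final}), this proves (ii) and (iii).\qed

\end{document}
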